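# A Sharp Learning Threshold for Stealth Attacks over a Finite Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker of linear Gaussian state estimation that holds $K$ secret state realizations matches the perfect-knowledge stealth attack for $K$ time slots by replaying them. We determine the cost of $m$ further slots, optimized over all attacks built from the training data. The signal covariance has unknown eigenvectors and known eigenvalues in a fixed compact subset of $(0,\infty)$, $K$ is proportional to the state dimension $p$, and $m=o(p)$. A phase transition occurs at
$$K^\star=p-\frac{(\operatorname{tr}\Theta)^2}{\operatorname{tr}\Theta^2},$$
where $\Theta$ is the precision matrix of the measurements on the signal space. Above the threshold, the minimax excess cost is $O(m^2)$. Below it, the excess cost is asymptotic to $mpJ$ with an explicit $J>0$, and even $K+1$ forged slots can be told from genuine ones with probability tending to one. For an unrestricted covariance and $K\ge p$, the minimax excess cost is obtained in closed form for every horizon.

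**Index Terms:** stealth attacks, data injection attacks, sample amplification, random matrix theory, phase transitions

## 1. Introduction

Data injection attacks on power system state estimation were introduced in [1]. The information-theoretic construction of [2] minimizes the effective secrecy cost of [3] and requires the covariance matrix of the states. In [4] that matrix is replaced by a sample covariance matrix and the resulting ergodic cost is bounded. The large-system behavior of this attack is studied in [5], and a subspace attack learned from limited data is analyzed in [6]. These works evaluate particular constructions, so they do not tell an operator how little data makes *every* attack fail. The ergodic cost also conditions on the training data, which the operator does not see.

When the training data are secret, the problem becomes a noisy form of sample amplification [7], in which $K$ samples must be turned into $K+m$ samples that look genuine. For Gaussian data with unrestricted covariance, [8] shows that the achievable $m$ is of order $K/p$. It also shows that, for a covariance that is isotropic on an unknown subspace, amplification is possible exactly when $K$ reaches the rank. To our knowledge, no sharp threshold is known for a nonsingular spectrum.

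In this paper, we prove such a threshold for every limiting spectrum that is bounded and bounded away from zero, at every noise level, for $K$ proportional to $p$ and $m=o(p)$. We also find the exact first-order cost below the threshold (Theorem 1). An optimal attack mixes the training data with white noise, and its threshold is a transition of the Baik–Ben Arous–Péché type [9]. The main step is the converse: every attack that reproduces the bulk statistics of the measurements must create outlying eigenvalues in one fixed test matrix. Theorem 2 gives the exact finite-sample minimax cost when the spectrum is also unknown and $K\ge p$.

## 2. System Model

### 2.1. State Estimation over a Finite Horizon

In slots $i=1,\dots,n$, the nominal and compromised measurements are
$$y_i=Hx_i+z_i,\qquad y_{A,i}=Hx_i+z_i+a_i .$$
The states $x_i\sim\mathcal N(0,\Sigma_{XX})$ and the noise vectors $z_i\sim\mathcal N(0,\sigma^2I)$ are independent. The Jacobian $H\in\mathbb R^{M\times p}$ is known and has full column rank. Write $\Sigma_{YY}=H\Sigma_{XX}H^{\mathsf T}+\sigma^2I$.

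The attacker holds $K$ further independent realizations of the state. An *attack* is any randomized map from these to $(a_1,\dots,a_n)$. It need not be Gaussian or memoryless, but it does not observe the current states or noise. The operator knows $\Sigma_{XX}$ and the map, and does not know the training data.

### 2.2. Information-Theoretic Cost

Over $n$ slots, the stealth cost of [2], [4] is
$$I(x^n;y_A^n)+D(P_{y_A^n}\|P_{y^n})=D(P_{x^ny_A^n}\|P_{x^n}P_{y^n}).\tag{1}$$

**Lemma 1.** *The cost (1) equals $nf^\star+D(P_{a^n+z^n}\|P_{y^n})$, where $f^\star=\frac12\operatorname{tr}(\Sigma_{YY}^{-1}H\Sigma_{XX}H^{\mathsf T})$ is the cost per slot under perfect knowledge.*

*Proof.* Given $x^n$, the block $y_A^n$ is a translate of $a^n+z^n$ and has the same entropy. Expand the quadratic form in the log-density of $P_{y^n}$ at $Hx_i+(a_i+z_i)$. The cross terms have mean zero, and the terms in $Hx_i$ contribute $nf^\star$. ∎

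We call the last divergence the *excess cost*. Components of $a_i$ outside the range of $H$ cannot reduce it, so we work in orthonormal coordinates on that range. Let $C$ be the covariance of $Hx_i$ in these coordinates, with eigenvalues $\lambda_j$, and put
$$\Theta=(C+\sigma^2I)^{-1},\qquad \theta_j=(\lambda_j+\sigma^2)^{-1}.$$
The training data form a $K\times p$ matrix $X$ with independent $\mathcal N(0,C)$ rows. The attack and the noise form $n\times p$ matrices $A$ and $Z$, and $F=A+Z$ is the *forged block*. A *genuine block* $F'=X'+Z'$ has independent $\mathcal N(0,C)$ rows in place of $A$. Its law is denoted by $P_C$. The value $\sigma=0$ is allowed from here on.

For a given spectrum, define
$$\Delta_{K,n}=\inf_{\text{attacks}}\sup_{C}D(P_F\|P_C),\qquad 
\tau_{K,n}=\inf_{\text{attacks}}\sup_{C}\|P_F-P_C\|_{\rm TV},$$
where $C$ ranges over all covariance matrices with eigenvalues $\lambda_1,\dots,\lambda_p$. The quantity $\tau_{K,n}$ measures how well the learned attack can be told from the ideal one, given the states. For an attacker that substitutes $a_i$ for $Hx_i$, it measures the detectability of the attack itself. Replay makes both quantities zero for $n\le K$.

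Except in Section 4.3, we work in the following regime.

**(R)** $p\to\infty$, $K/p\to\gamma\in(0,\infty)$, and $1\le m=n-K=o(p)$. The variance $\sigma^2\ge0$ is fixed. The $\lambda_j$ lie in a fixed compact subset of $(0,\infty)$, and their empirical distribution converges.

Let $\theta$ have the limiting distribution of the $\theta_j$. Then
$$\frac{K^\star}{p}\to\gamma^\star=1-\frac{(\mathbb E\theta)^2}{\mathbb E\theta^2}<1 .$$

## 3. Learning Attack Construction

Let $O$ be a uniform $n\times n$ orthogonal matrix and let $G$ be an $m\times p$ standard Gaussian matrix. The attack is
$$A=O\begin{bmatrix}X\\ \sqrt{v-\sigma^2}\,G\end{bmatrix},\qquad v=\frac{p-\min(K,K^\star)}{\operatorname{tr}\Theta}.\tag{2}$$
It is well defined because $v\ge\operatorname{tr}\Theta/\operatorname{tr}\Theta^2\ge\sigma^2$, and it uses the spectrum only through $v$. The rotation plays the role of the shuffling and resampling steps in [7], [8].

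Since $Z$ is rotation invariant, $F$ is a uniform rotation of $K$ genuine rows and $m$ rows drawn from $\mathcal N(0,vI)$. Put
$$\Phi=v^{-1}I-\Theta,\qquad \Psi(F)=F\Phi F^{\mathsf T},\qquad w_j=\frac1{v\theta_j}-1>-1.$$
The likelihood ratio of this forged block to $P_C$ is $L$, where
$$\log L(F)=\frac m2\sum_j\log(1+w_j)+\mathcal I(\Psi(F)),\qquad 
\mathcal I(\Psi)=\log\mathbb E_U\,e^{-\frac12\operatorname{tr}U^{\mathsf T}\Psi U},\tag{3}$$
and $U$ is a uniform $n\times m$ matrix with orthonormal columns.

Suppose that $\gamma<\gamma^\star$. For $0<\beta\le1$, define
$$\varphi(\beta)=\sum_j\log(1+\beta w_j)-K\log\beta,\qquad \kappa(\beta)=\sum_j\frac{\beta w_j}{1+\beta w_j},$$
so that $\beta\varphi'=\kappa-K$. The function $\kappa$ is strictly concave, and
$$\kappa(0)=0,\qquad\kappa(1)=K,\qquad \kappa'(1)=v\,\frac{\operatorname{tr}\Theta^2}{\operatorname{tr}\Theta}\,(K-K^\star)<0 .$$
Hence $\kappa=K$ has exactly one root $\beta_*$ in $(0,1)$, and this root minimizes $\varphi$. The same holds for the limit of $\kappa/p$. Therefore $\beta_*$ converges in $(0,1)$, $\kappa'(\beta_*)/p$ has a positive limit, and
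$$\frac{\varphi(1)-\varphi(\beta_*)}{2p}\to J(\gamma):=\frac12\max_{0<\beta\le1}\left\{\gamma\log\beta-\mathbb E\log\!\Big(\beta+(1-\beta)(1-\gamma)\frac{\theta}{\mathbb E\theta}\Big)\right\}>0.\tag{4}$$
The maximum in (4) is continuous in $\gamma$. It vanishes at $\gamma^\star$, where the limit of $\varphi/p$ is decreasing. We set $J(\gamma)=0$ for $\gamma\ge\gamma^\star$.

## 4. Threshold for Finite-Horizon Attack Performance

We first collect four results on random matrices and then apply them to an arbitrary attack. "Whp" means with probability tending to one, and $o(\cdot)$ is understood in probability for random quantities. A statement holds *on an event* $\mathcal E$ if the probability that $\mathcal E$ occurs and the statement fails tends to zero. The letter $c$ denotes positive constants that may change from line to line. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_{\rm F}$.

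### 4.1. Auxiliary Results in Random Matrix Theory

Throughout this subsection, $\gamma<\gamma^\star$. In particular, $\gamma<1$ and $\theta$ is not constant. The singular values of $X$ and $X'$ then lie whp between two positive multiples of $\sqrt p$ [10].

We repeatedly use a standard consequence of Gaussian and spherical concentration and a net argument on $S^{m-1}$ [10]. Let $B$ be symmetric with bounded norm, and let $G$ be $m\times p$ standard Gaussian. Let $\Omega$ be independent of $G$, with $m$ orthonormal rows uniform in a subspace of dimension $d\ge cp$ and projector $\Pi'$. Then, in operator norm,
$$\frac{GBG^{\mathsf T}}p=\frac{\operatorname{tr}B}{p}I+o(1),\qquad \Omega B\Omega^{\mathsf T}=\frac{\operatorname{tr}\Pi'B}{d}I+o(1),\qquad \frac{\Omega BG^{\mathsf T}}{\sqrt p}=o(1).\tag{5}$$
Each fixed tolerance is exceeded with probability at most $e^{-cp}$. The third estimate also holds for deterministic $\Omega$.

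For a constant $\varepsilon>0$, define by spectral calculus
$$R(F)=\max\{\Psi(F),\varepsilon p\}^{-1},\qquad Q(F)=\Phi-\Phi F^{\mathsf T}R(F)F\Phi .$$
Lipschitz functions of symmetric matrices are Lipschitz in Frobenius norm. Thus, on matrices of operator norm $O(\sqrt p)$, the norm of $Q$ is bounded and
$$\|Q(F_1)-Q(F_2)\|_{\rm F}\le c\,\|F_1-F_2\|_{\rm F}/\sqrt p .\tag{6}$$

**Lemma 2.** *There is $\varepsilon>0$, fixed from now on, such that a genuine block $F'=X'+Z'$ with $k\in\{K,n\}$ rows satisfies $\Psi(F')\succeq2\varepsilon pI$ whp, and*
$$\operatorname{tr}R(F')=\beta_*+o(1),\qquad \log\det(\Psi(F')/n)=\varphi(\beta_*)-K+o(p),\tag{7}$$
$$\operatorname{tr}Q(F')=o(p),\qquad \operatorname{tr}\big(\Pi_{X'}Q(F')\big)=o(p),\tag{8}$$
*where $\Pi_{X'}$ projects onto the row space of $X'$.*

*Proof.* In the eigenbasis of $C$, we have $\Psi(F')=GWG^{\mathsf T}$ with $W=\operatorname{diag}(w_j)$ and $G$ a $k\times p$ standard Gaussian matrix. Put $z(\beta)=(\kappa(\beta)-k)/(k\beta)$. The following facts hold for bounded diagonal $W$ with entries of either sign; see [11], [12] and [13, Proposition 2.2 and Theorem 2.9].

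- The spectrum of $GWG^{\mathsf T}/k$ is asymptotic to a deterministic law $\nu$, and whp no eigenvalue lies at a fixed positive distance from its support.
- If $z$ is finite and $z'>0$ on $(0,\beta_1]$, then this support lies to the right of $z(\beta_1)$, and $\int(x-z(\beta))^{-1}d\nu=\beta$ for $\beta\le\beta_1$.

On $(0,\beta_*]$ we have $\kappa'\ge cp$ and $\kappa\le k$. We may therefore take $\beta_1=\beta_*+c$, with $z(\beta_1)$ positive and bounded away from zero. This gives the eigenvalue bound. Since $z(\beta_*)=o(1)$, it also gives the first part of (7). The second part follows from
$$\int\log(x-z(\beta))\,d\nu=\frac1k\sum_j\log(1+\beta w_j)-\log\beta-\beta z(\beta)-1 .$$
To verify this identity, note that both sides have derivative $-\beta$ with respect to $z$, and that their difference vanishes as $\beta\to0$.

Next,
$$\operatorname{tr}Q(F')=\sum_j\theta_jw_j-\frac{d}{dh}\Big|_{h=0}\log\det\big(G(W+h\Theta W^2)G^{\mathsf T}\big).$$
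The proof of (7) applies to the perturbed weights for small $|h|$. The log-determinant is concave in $h$, so its normalized derivative converges to the derivative of its limit. As $\varphi'(\beta_*)=0$, we obtain
$$\operatorname{tr}Q(F')=\sum_j\frac{\theta_jw_j}{1+\beta_*w_j}+o(p)=\frac{\kappa(1)-\kappa(\beta_*)}{v(1-\beta_*)}+o(p)=o(p).$$

Finally, rotate the rows so that the rows $x_i'$ of $X'$ are orthogonal. This preserves $Q=Q(F')$ and the conditional law of $Z'$. Let $f_i=x_i'+z_i'$, and let $Q_i$ be computed without row $i$. Whp, Schur complementation gives
$$Q=Q_i-\frac{Q_if_if_i^{\mathsf T}Q_i}{f_i^{\mathsf T}Q_if_i},\qquad f_i^{\mathsf T}Q_if_i\ge2\varepsilon p,\qquad Qf_i=0 .$$
In particular, $\operatorname{tr}Q_i=o(p)$. Since $z_i'$ is independent of $(Q_i,x_i')$, (5) shows that $z_i'^{\mathsf T}Q_iz_i'$ and $z_i'^{\mathsf T}Q_ix_i'$ are $o(p)$ uniformly in $i$. Hence $x_i'^{\mathsf T}Qx_i'=z_i'^{\mathsf T}Qz_i'=o(p)$. Dividing by $\|x_i'\|^2\ge cp$ and summing over $i$ proves (8). ∎

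Write $X^{\mathsf T}X=\sum_{i=1}^K\ell_iu_iu_i^{\mathsf T}$ for the spectral decomposition. Let $V$ be the row space of $X$, with projector $\Pi_V$, and let $\Pi_\perp=I-\Pi_V$. Averaged overlaps of the $u_i$ with $C$ are computed in [14]. We need a bound that holds for all $i$ simultaneously.

**Lemma 3.** *Let $\bar q=\operatorname{tr}(\Pi_\perp C^{-1})/(p-K)$. There is $c>0$ such that whp $u_i^{\mathsf T}C^{-1}u_i\le\bar q-c$ for all $i\le K$.*

*Proof.* The space $V^\perp$ is distributed as the row space of $GC^{-1/2}$, with $G$ a $(p-K)\times p$ standard Gaussian matrix. Whp, for all $q$ in a bounded interval,
$$\|G(C^{-2}-qC^{-1})G^{\mathsf T}\|_{\rm F}\le cp\,\|\Pi_\perp(C^{-1}-qI)\Pi_\perp\|_{\rm F}.$$
The squared off-diagonal entries of the matrix on the left sum to $(p-K)^2\sum_j(\lambda_j^{-2}-q\lambda_j^{-1})^2+o(p^3)$. This is at least $cp^3$, because the limiting spectrum is not a point mass.

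Let $d=p-K+1$, and let $B$ be the traceless part of the compression of $C^{-1}$ to $V^\perp\oplus\mathbb Ru_i$. The preceding bound shows that whp $\|B\|_{\rm F}^2\ge c_0d$ for every $i$, with $c_0>0$ fixed.

Condition on all the $\ell_k$ and on the $u_k$ with $k\ne i$. This determines $B$. The vector $u_i$ then has density proportional to $e^{-sd\,u^{\mathsf T}Bu}$ on the unit sphere of $V^\perp\oplus\mathbb Ru_i$, where $s=\ell_i/(2d)$. Whp $s\ge s_0$ for every $i$, where $s_0>0$ is a constant so small that $s_0\|B\|\le\frac12$.

Let $g(s)=\log\mathbb E\,e^{-sd\,u^{\mathsf T}Bu}$ for uniform $u$. Apply the Gibbs variational principle with $u=x/\|x\|$ and $x\sim\mathcal N(0,I-s_0B)$. The divergence from the uniform law is at most $s_0^2\|B\|_{\rm F}^2/2$, and $d\,\mathbb E\,u^{\mathsf T}Bu=-s_0\|B\|_{\rm F}^2+o(d)$. Hence $g(s_0)\ge s_0^2c_0d/3$. Convexity and $g(0)=0$ give $g(s)\ge ss_0c_0d/3$ for $s\ge s_0$.

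The conditional probability that $u_i^{\mathsf T}Bu_i>-s_0c_0/6$ is therefore at most $e^{-s_0^2c_0d/6}$. The normalized trace of the compression is $\bar q+O(1/p)$, so a union bound concludes the proof. ∎

The next bounds have the form of the spherical integral asymptotics in [15]. We give a direct proof of the versions needed here.

**Lemma 4.** *Let $\Psi$ be a deterministic symmetric $n\times n$ matrix with eigenvalues $\mu_1\le\dots\le\mu_n$.*

*(a) If $\Psi\succ0$, then $\mathcal I(\Psi)\le-\frac m2\big(n+\log\det(\Psi/n)\big)$.*

*(b) Let $R=\max\{\Psi,\varepsilon p\}^{-1}$. If $\operatorname{tr}R\le1$, $\log\det(nR)=O(p)$ and $\sum_{i\le m}(\mu_i)_+=o(mp)$, then*
$$\mathcal I(\Psi)\ge-\frac m2\big(n-\log\det(nR)\big)-o(mp).$$

*Proof.* For (a), apply $x\ge1+\log x$ to the eigenvalues of $U^{\mathsf T}\Psi U/n$. Then use $\mathbb E\det(U^{\mathsf T}BU)^{-n/2}=(\det B)^{-m/2}$ for $B\succ0$, which is the normalization of the matrix angular Gaussian density [16].

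For (b), let the columns of $E$ be orthonormal eigenvectors for $\mu_1,\dots,\mu_m$. Put
$$Y=\sqrt{1-\operatorname{tr}R}\;E+R^{1/2}G,$$
with $G$ an $n\times m$ standard Gaussian matrix. The divergence of $Y$ from a matrix of independent $\mathcal N(0,1/n)$ entries is $-\frac m2\log\det(nR)$. If $\Psi_+$ denotes the positive part of $\Psi$, then $\mathbb E\operatorname{tr}Y^{\mathsf T}\Psi_+Y\le mn+o(mp)$.

By (5), $Y^{\mathsf T}Y=I+o(1)$ whp. Conditioning on this event increases the divergence and the expected trace by at most $o(mp)$. Let $U=Y(Y^{\mathsf T}Y)^{-1/2}$. By data processing, the divergence of $U$ from the uniform law is at most that of $Y$. Moreover, $\operatorname{tr}U^{\mathsf T}\Psi U\le(1+o(1))\operatorname{tr}Y^{\mathsf T}\Psi_+Y$. The Gibbs variational principle gives (b). ∎

A *moment* of a collection of $n\times p$ matrices is a trace $p^{-1}\operatorname{tr}\prod_{i=1}^r(C^{k_i}B_i^{\mathsf T}B_i'/p)$, with $B_i,B_i'$ in the collection and integers $k_i\ge0$. The next lemma is an instance of free deconvolution.

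**Lemma 5.** *Let $\bar A$ be independent of $Z$, with $\|\bar A\|\le c\sqrt p$. Let $F'=X'+Z'$ be a genuine block on the same probability space. On any event where $\|\bar A+Z-F'\|_{\rm F}=o(p)$, each moment of $(\bar A,Z)$ equals the corresponding moment of $(X',Z')$ up to $o(1)$.*

*Proof.* Given $\bar A$, each moment of $(\bar A,Z)$ has variance $o(1)$ by the Gaussian Poincaré inequality. By Wick's formula, its conditional mean is, up to $O(1/p)$, a polynomial in moments of $\bar A$ alone. These moments contain no more factors $\bar A$ than the original one. The coefficients depend only on $\sigma^2$, $n/p$ and the spectrum of $C$, so the same polynomial applies to $(X',Z')$.

It follows that a moment of $\bar A+Z$ equals the same moment of $\bar A$, plus a polynomial in moments of $\bar A$ of lower degree, plus $o(1)$. On the given event, the moments of $\bar A+Z$ and $F'$ agree up to $o(1)$. By induction on the degree, so do those of $\bar A$ and $X'$. The polynomial representation then gives the claim for the mixed moments. ∎

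### 4.2. Main Result

Call an attack *invariant* if, given $X$, the matrices $A$ and $AO$ have the same law for every orthogonal $O$ that commutes with $X^{\mathsf T}X$. Any attack $\mathcal A$ can be replaced by $\mathcal A(O_1XO_2)O_2^{\mathsf T}$, with $O_1,O_2$ uniform orthogonal matrices. The new attack is invariant. By convexity, its divergence and total variation distance at each $C$ are at most the worst-case values for $\mathcal A$. It is therefore enough to prove the converse for invariant attacks.

The following lemma shows that the test (3), although designed for the attack (2), exposes every forged block that is close to a genuine one.

**Lemma 6.** *Let $\gamma<\gamma^\star$. Couple the forged block $F$ of an invariant attack in any way with a genuine block $F'$. Fix $c_1>0$ and let $\mathcal E=\{\|F-F'\|_{\rm F}^2\le c_1mp\}$. Then, on $\mathcal E$,*
$$\log L(F)\ge mp\,\big(J(\gamma)-o(1)\big).$$

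*Proof.* **Step 1: removing the noise.** Choose $c_2$ so that $\|F'-Z\|\le c_2\sqrt p$ whp. Let $\bar A$ be $A$ with its singular values clipped at $c_2\sqrt p$. This is the nearest matrix to $A$ with that norm bound, so on $\mathcal E$
$$\|A-\bar A\|_{\rm F}^2\le\|A-(F'-Z)\|_{\rm F}^2\le c_1mp.\tag{9}$$
Thus Lemma 5 applies.

Choose $s\in(0,c_2^2)$ such that whp the nonzero eigenvalues of $X^{\mathsf T}X/p$ and $X'^{\mathsf T}X'/p$ exceed $s$. Put $\chi(x)=\min(x/s,1)$ and $\Pi=\chi(\bar A^{\mathsf T}\bar A/p)$. Then $0\preceq\Pi\preceq I$. Whp, applying $\chi$ in the same way to $X$ and $X'$ gives $\Pi_V$ and $\Pi_{X'}$.

Approximate all continuous matrix functions uniformly by polynomials. The moments of $X$ and $X'$ have the same deterministic limits. Hence Lemma 5 and (8) give, on $\mathcal E$,
$$\operatorname{tr}(\Pi-\Pi_V)=o(p),\qquad \operatorname{tr}C^{-1}(\Pi-\Pi_V)=o(p),\tag{10}$$
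$$\operatorname{tr}Q(\bar A+Z)=o(p),\qquad\operatorname{tr}\Pi Q(\bar A+Z)=o(p).\tag{11}$$

**Step 2: the attack lies almost in $V$.** Given $X$, the law of $\Pi$ is unchanged by independent sign flips of the $u_i$ and a uniform rotation of $V^\perp$. Under these operations, $\operatorname{tr}C^{-1}\Pi$ has mean
$$\sum_i\pi_i\,u_i^{\mathsf T}C^{-1}u_i+\bar q\operatorname{tr}\Pi\Pi_\perp,\qquad \pi_i=u_i^{\mathsf T}\Pi u_i\in[0,1].$$
Its variance is $O(p)$. Indeed, the block on $V$ has variance at most $2\|C^{-1}\|_{\rm F}^2$. The cross blocks form a sum of $K$ bounded terms with independent signs, and the block on $V^\perp$ has variance $O(1)$.

By (10), $\operatorname{tr}\Pi\Pi_\perp=\sum_i(1-\pi_i)+o(p)$, and therefore
$$\sum_i(1-\pi_i)\big(\bar q-u_i^{\mathsf T}C^{-1}u_i\big)=o(p).$$
Lemma 3 now gives $\sum_i(1-\pi_i)=o(p)$, and hence $\operatorname{tr}\Pi\Pi_\perp=o(p)$. We have $\Pi^2\preceq\Pi$ and $\bar A^{\mathsf T}\bar A\preceq c_2^2p\,\Pi$. Together with (9), this yields on $\mathcal E$
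$$\|\Pi-\Pi_V\|_{\rm F}^2=o(p),\qquad\|A\Pi_\perp\|_{\rm F}=o(p).\tag{12}$$

**Step 3: there are $m$ uninformative time directions.** Write $A_V=A\Pi_V$ and $A_\perp=A\Pi_\perp$. Since $A_V$ has rank at most $K$, we can choose, as a function of $A_V$, an $n\times m$ matrix $U$ with orthonormal columns and $U^{\mathsf T}A_V=0$.

Fix $\eta\in(0,1)$. Let $\Pi_0$ be the projector in $\mathbb R^n$ onto the orthogonal complement of the following vectors:

- the columns of $U$;
- the left singular vectors of $A_\perp$ with singular value above $\eta\sqrt p$;
- the left singular vectors of $A$ with singular value above $2c_2\sqrt p$.

This projector is a function of $(A_V,A_\perp A_\perp^{\mathsf T})$. By (9) and (12), its corank is $o(p)$ on $\mathcal E$.

Put $\tilde F=\Pi_0(A_V+Z)$, $\tilde R=R(\tilde F)$ and $\tilde Q=Q(\tilde F)$. Whp $\|\tilde F\|=O(\sqrt p)$, and on $\mathcal E$ we have $\|\tilde F-\bar A-Z\|_{\rm F}=o(p)$. By (6), (11) and (12), on $\mathcal E$,
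$$\operatorname{tr}\tilde Q=o(p),\qquad\operatorname{tr}\Pi_\perp\tilde Q=o(p).\tag{13}$$

Now condition on $(X,A_V,A_\perp A_\perp^{\mathsf T},\Pi_0Z)$, but not on $\mathcal E$. This fixes $\tilde Q$. By invariance and because $\Pi_0U=0$,
$$F_U:=U^{\mathsf T}F=B\Omega+\sigma G,\qquad B=(U^{\mathsf T}AA^{\mathsf T}U)^{1/2},$$
where $B$ is fixed and $\Omega,G$ are as in (5) with $\Pi'=\Pi_\perp$. Combining (5) with (13) gives, on $\mathcal E$ and for any constant $c$,
$$F_U(\tilde Q+c\eta I)F_U^{\mathsf T}\preceq(c\eta+o(1))\,(B^2+\sigma^2pI).\tag{14}$$
Moreover, (9) implies $\operatorname{tr}B^2\le2(c_2^2+c_1)mp$.

**Step 4: these directions create outliers.** Let $\tilde U=U-\tilde R\tilde F\Phi F_U^{\mathsf T}$. The matrix $\tilde R$ commutes with $\Pi_0$, so the second term has its columns in the range of $\Pi_0$. Hence $\tilde U^{\mathsf T}\tilde U\succeq I$. Since $\Pi_0F=\tilde F+\Pi_0A_\perp$,
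$$\tilde U^{\mathsf T}F=F_U(N_0+N_1),\qquad N_0=I-\Phi\tilde F^{\mathsf T}\tilde R\tilde F,\qquad N_1=-\Phi\tilde F^{\mathsf T}\tilde R\,\Pi_0A_\perp .$$
Here $\|N_0\|\le c$ and $\|N_1\|\le c\eta$, with $c$ independent of $\eta$. The inequality $\tilde R\Psi(\tilde F)\tilde R\preceq\tilde R$ gives $N_0\Phi N_0^{\mathsf T}\preceq\tilde Q$. Thus $\tilde U^{\mathsf T}\Psi(F)\tilde U$ is bounded above by the right side of (14).

Let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $\Psi(F)$. The Courant–Fischer theorem and $\tilde U^{\mathsf T}\tilde U\succeq I$ give $\sum_{i\le m}(\mu_i)_+\le(c\eta+o(1))mp$. As $\eta$ is arbitrary, on $\mathcal E$
$$\sum_{i\le m}(\mu_i)_+=o(mp).$$

Finally, the nuclear norm of $\Psi(F)-\Psi(F')$ is at most $c\|F-F'\|_{\rm F}(\|F\|_{\rm F}+\|F'\|_{\rm F})$, which is $o(p^2)$ on $\mathcal E$. Lidskii's inequality and (7) give
$$\operatorname{tr}R(F)=\beta_*+o(1),\qquad-\log\det(nR(F))=\varphi(\beta_*)-K+o(p).$$
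Lemma 4(b), (3) and (4) complete the proof. ∎

**Theorem 1.** *Assume (R).*

*(i) For every $\gamma>0$, $\ \Delta_{K,K+m}/(mp)\to J(\gamma)$. This limit is positive if and only if $\gamma<\gamma^\star$.*

*(ii) If $\gamma<\gamma^\star$, then $\inf_{n>K}\tau_{K,n}\to1$.*

*(iii) If $\gamma>\gamma^\star$, then*
$$\Delta_{K,K+m}\le\frac{m^2}{2}\Big(\log\frac{\gamma}{\gamma-\gamma^\star}+o(1)\Big).$$
*In particular, $\limsup\tau_{K,K+m}<1$ for every fixed $m$.*

*Proof.* **Part (ii).** Discarding slots cannot increase total variation, so take $m=1$. Couple $F$ and $F'$ so that $\mathbb P(F=F')=1-\|P_F-P_C\|_{\rm TV}$. By Lemma 6, $\log L(F')\ge pJ/2$ on $\{F=F'\}$. Since $\mathbb EL(F')=1$, this inequality has probability at most $e^{-pJ/2}$. Hence $\mathbb P(F=F')\to0$.

**Lower bound in (i).** Let $\gamma<\gamma^\star$. It suffices to consider invariant attacks along a subsequence on which $D(P_F\|P_C)=O(mp)$. Talagrand's transport inequality [17] provides a coupling with
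$$\mathbb E\|F-F'\|_{\rm F}^2\le2\|C+\sigma^2I\|\,D(P_F\|P_C).$$
The event $\mathcal E$ of Lemma 6 then has probability at least $1-c/c_1$.

For $0<\delta<J$, the set $\{\log L\ge mp(J-\delta)\}$ has $P_F$-probability at least $1-c/c_1-o(1)$. Its $P_C$-probability is at most $e^{-mp(J-\delta)}$. Data processing gives
$$D(P_F\|P_C)\ge(1-c/c_1-o(1))\,mp(J-\delta)-\log2 .$$
Let $c_1\to\infty$ and $\delta\to0$.

**Upper bound in (i) for $\gamma<\gamma^\star$.** Use the attack (2), whose excess cost is $\mathbb E\log L(F)$. Up to a rotation, which leaves $L$ unchanged, $F$ consists of $K$ genuine rows $F_1$ and $m$ independent rows $F_2=\sqrt v\,G$. By (5) and (8), $\|F_2Q(F_1)F_2^{\mathsf T}\|=o(p)$.

Fix $\delta>0$. The leading block of $\Psi(F)+\delta pI$ dominates $\Psi(F_1)$, and whp its Schur complement dominates $\delta pI/2$. By (7), whp this matrix is positive definite and
$$\log\det\big((\Psi(F)+\delta pI)/n\big)\ge\varphi(\beta_*)-K-o(p).$$
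Since $\mathcal I(\Psi)=\mathcal I(\Psi+\delta pI)+\delta mp/2$, Lemma 4(a) gives $\log L(F)\le mp(J+\delta)$ whp. The bound $\log L(F)\le cm(p+\|F\|^2)$ shows that the exceptional event contributes at most $o(mp)$ to the expectation.

**Part (iii).** Use (2), and put $b_j=1-v\theta_j<1$. Then $\sum_jb_j^2=K^\star$. After whitening by $\Theta^{1/2}$, the columns of $F$ are independent $\mathcal N(0,I-b_jUU^{\mathsf T})$ given a uniform frame $U$. We use the conditional second moment method, as in [18].

For $b_j<0$, write column $j$ as $g_j+|b_j|^{1/2}Uh_j$ with standard Gaussian $g_j$ and $h_j$. Fix $0<\delta<\gamma-\gamma^\star$, and let
$$\mathcal H=\Big\{\Big\|\sum_{b_j<0}b_j^2h_jh_j^{\mathsf T}\Big\|\le\sum_{b_j<0}b_j^2+\delta p\Big\}.$$
By (5), $\mathbb P(\mathcal H^c)\le e^{-cp}$. Given $(U,h)$, the divergence from $P_C$ is at most $c(mp+\sum_j\|h_j\|^2)$. Convexity therefore gives $D(P_F\|P_C)\le D(P_{F|\mathcal H}\|P_C)+o(1)$.

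Let $(U',h')$ be an independent copy of $(U,h)$, and put $S=U^{\mathsf T}U'U'^{\mathsf T}U$. Gaussian integration, with the restriction on $h'$ dropped, gives
$$\mathbb P(\mathcal H)^2\big(1+\chi^2(P_{F|\mathcal H}\|P_C)\big)\le\mathbb E\Big[\mathbf 1_{\mathcal H}\prod_{b_j\ge0}\det(I-b_j^2S)^{-1/2}\prod_{b_j<0}e^{b_j^2h_j^{\mathsf T}Sh_j/2}\Big].$$
For $x,b\in[0,1)$, we have $1-b^2x\ge(1-x)^{b^2}$ and $x\le-\log(1-x)$. The right side is thus at most $\mathbb E\det(I-S)^{-d/2}$, where $d=K^\star+\delta p$.

The variable $\det(I-S)$ has Wilks' distribution. It is a product of independent $\mathrm{Beta}(\alpha_i,m/2)$ variables, with $\alpha_i=(K-i+1)/2$ for $i\le m$. By Stirling's formula,
$$\log\mathbb E\det(I-S)^{-d/2}=\sum_{i=1}^m\log\frac{\Gamma(\alpha_i-\frac d2)\,\Gamma(\alpha_i+\frac m2)}{\Gamma(\alpha_i)\,\Gamma(\alpha_i+\frac{m-d}2)}=\frac{m^2}2\Big(\log\frac K{K-d}+o(1)\Big).$$
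Use $D\le\log(1+\chi^2)$ and let $\delta\to0$. The statement on $\tau$ follows from $1-\mathrm{TV}\ge e^{-D}/2$. This also proves (i) for $\gamma>\gamma^\star$.

**The case $\gamma=\gamma^\star$.** Fix $0<\gamma'<\gamma^\star$. Apply (2) to $\lfloor\gamma'p\rfloor$ samples and replay the others. The normalized excess cost tends to $J(\gamma')$, which tends to zero as $\gamma'\uparrow\gamma^\star$. ∎

By Lemma 1, each additional slot costs $f^\star+pJ(\gamma)+o(p)$. To first order, the attack can therefore be prolonged at the perfect-knowledge price exactly when $\gamma\ge\gamma^\star$, and this threshold is strictly below one sample per state variable. We do not claim that the constant in (iii) is optimal, or that $\tau_{K,K+m}$ tends to zero above the threshold.

### 4.3. Exact Performance for an Unknown Spectrum

When nothing is known about $C$, the problem can be solved at finite size and for every horizon. The construction adapts the triangular covariance estimator of James and Stein [19], and the converse is an argument of Hunt–Stein type.

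**Theorem 2.** *Let $p\le K<n$, $m=n-K$ and $\sigma^2\ge0$. Put $k_j=K+p+1-2j$ and $\alpha_j=(K-j+1)/2$. Then*
$$\inf_{\text{attacks}}\sup_{C\succ0}D(P_F\|P_C)=\sum_{j=1}^p\left[\frac m2-\frac{k_j+m}2\log\Big(1+\frac m{k_j}\Big)+\log\frac{\Gamma(\alpha_j+\frac m2)}{\Gamma(\alpha_j)}-\frac m2\psi(\alpha_j)\right],$$
*where $\psi$ is the digamma function.*

*Proof.* Denote the right side by $D_0$. Let $\mathcal T$ be the group of lower triangular matrices with positive diagonal. Write $X^{\mathsf T}X=TT^{\mathsf T}$ and $C=T_CT_C^{\mathsf T}$ with $T,T_C\in\mathcal T$. By Bartlett's decomposition, $T_0=T_C^{-1}T$ has density proportional to
$$\prod_j(T_0)_{jj}^{K-j}\,e^{-\|T_0\|_{\rm F}^2/2},$$
and $\mathbb E\,T_0^{\mathsf T}T_0=\operatorname{diag}(k_j)$.

Let $G_*=\operatorname{diag}(\sqrt{1+m/k_j})$. Take $A=U(TG_*)^{\mathsf T}$, with $U$ a uniform $n\times p$ frame. The log-density ratio of $T_0G_*$ to the Bartlett law for $n$ samples is
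$$h(B)=\sum_j\Big[\frac{m}{2(k_j+m)}\|Be_j\|^2-m\log B_{jj}\Big]+\text{const}.$$
Evaluating the gamma integrals gives $\mathbb E\,h(T_0G_*)=D_0$. This is the divergence of $A$ from $n$ genuine noiseless samples. Adding $Z$ cannot increase it, which proves the upper bound.

For the converse, observe that for $G\in\mathcal T$
$$\mathbb E\,h(T_0G)=\sum_j\Big[\frac{m}{2(k_j+m)}\sum_ik_iG_{ij}^2-m\log G_{jj}\Big]+\text{const}$$
is minimized at $G_*$. The function $h$ has compact sublevel sets in $\mathcal T$, so $\tilde h=h+h_0\ge0$ for some constant $h_0$. Fix $\eta\in(0,1)$. By coercivity and monotone convergence, there is a compact $\mathcal K\subset\mathcal T$ with
$$\inf_{G\in\mathcal T}\mathbb E\big[\tilde h(T_0G)\mathbf 1\{T_0\in\mathcal K\}\big]\ge D_0+h_0-\eta.\tag{15}$$

Consider an attack with finite worst-case excess cost, and write $F^{\mathsf T}F=T'T'^{\mathsf T}$ with $T'\in\mathcal T$. By sufficiency, the conditional law of $G=T^{-1}T'$ given $T$ does not depend on $C$. If $C+\sigma^2I=BB^{\mathsf T}$ with $B\in\mathcal T$, the Donsker–Varadhan inequality gives
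$$D(P_F\|P_C)+h_0\ge\mathbb E\,\tilde h(B^{-1}TG).\tag{16}$$

Let $\nu$ be right Haar measure on $\mathcal T$. This group is solvable and hence amenable. Therefore there is a compact $\mathcal S$ of positive measure with $\nu(\mathcal S\mathcal K^{-1})\le(1+\eta)\nu(\mathcal S)$ [20]. Multiply $\mathcal S$ by a large scalar. Then every $B\in\mathcal S\mathcal K^{-1}$ corresponds to some $C\succ0$, and the density of $B^{-1}T$ on $\mathcal K$ is at least $1-\eta$ times that of $T_0$.

Average (16) over $B\in\mathcal S\mathcal K^{-1}$ with respect to $\nu$. For each $T_0\in\mathcal K$, the substitution $T=BT_0$ preserves $\nu$, and its range contains $\mathcal S$. Applying (15) for each $T\in\mathcal S$ gives
$$\sup_CD(P_F\|P_C)+h_0\ge\frac{1-\eta}{1+\eta}\,(D_0+h_0-\eta).$$
Let $\eta\to0$. ∎

As $n\to\infty$, the excess cost per slot tends to $\frac12\sum_j[\log(k_j/2)-\psi(\alpha_j)]$. This is half the minimax risk under Stein's loss found in [19].

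## 5. Numerical Results

We evaluate the threshold for the Toeplitz model $(\Sigma_{XX})_{ij}=\rho^{|i-j|}$ used in [4]. To obtain a closed form, we take $H^{\mathsf T}H=I$. For $\sigma>0$, Szegő's theorem gives
$$\gamma^\star=\frac{r_2-r_1^2}{1-2r_1+r_2},\qquad r_1=\frac{1-\rho^2}{\sqrt{\alpha^2-4\sigma^4\rho^2}},\qquad r_2=\frac{\alpha\,r_1^2}{\sqrt{\alpha^2-4\sigma^4\rho^2}},$$
where $\alpha=1-\rho^2+\sigma^2(1+\rho^2)$. For $\sigma=0$ it gives
$$\gamma^\star=\frac{2\rho^2}{1+4\rho^2+\rho^4}.$$
The table lists values of these formulas; no simulation is involved.

| $\gamma^\star$ | $\sigma^2=0$ | $\sigma^2=0.01$ | $\sigma^2=1$ |
|---|---|---|---|
| $\rho=0.1$ | 0.0192 | 0.0189 | 0.0049 |
| $\rho=0.8$ | 0.322 | 0.313 | 0.109 |

In these examples, correlation raises the learning requirement and noise lowers it. Without noise, the requirement stays below one sample per three state variables for every $\rho\in(0,1)$.
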